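\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\lo}{\underline{\Delta}}
\newcommand{\hi}{\overline{\Delta}}
\newcommand{\dobl}{d_{\mathrm{obl}}}
\newcommand{\dfit}{d_{\mathrm{fit}}}
\newcommand{\dip}{d_{\mathrm{ip}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Optimality of Johnson-Lindenstrauss Transform under Neuroscience Constraints:\\ Nonlinear Neurons and Scarce Inhibition}
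\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies how many output neurons a Johnson-Lindenstrauss embedding needs when every input neuron is either excitatory or inhibitory. The known bounds, which go back to Allen-Zhu, Gelashvili, Micali and Shavit, concern random matrices. We allow a) arbitrary nonlinear responses, b) maps fitted to the data, and c) any fraction $\rho$ of inhibitory neurons.

For $n$ points and distortion $1\pm\epsilon$ the dimension is $\rho^{-2}\epsilon^{-2}\log^2 n$, up to factors polylogarithmic in this quantity. Sparse matrices attain it and no oblivious map does better. Once $\epsilon\lesssim\log^{-2}(\rho^{-1}\log n)$, no map at all does better, which is an analogue of the Larsen-Nelson optimality theorem. For inner products, in the same range, $\rho^{-2}$ improves to $\rho^{-1}$, but only with nonlinear synapses. For inner products the range is sharp: at much coarser accuracy the second factor of $\log n$ disappears.
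\end{abstract}

\section{Introduction}

\subsection{Johnson-Lindenstrauss Transform}

Call a map $f$ \emph{accurate} on a set $\X$ when
\begin{align}\label{eq:jl}
\forall x,x'\in\X:\quad (1-\epsilon)\|x-x'\|_2\le\|f(x)-f(x')\|_2\le(1+\epsilon)\|x-x'\|_2 .
\end{align}

\begin{lemma}[JL Lemma~\cite{JL}]
Every set of $n$ points in $\R^m$ admits an accurate linear map into $\R^d$ with $d=O(\epsilon^{-2}\log n)$.
\end{lemma}

The map can be drawn without looking at the data. One might hope to save dimensions with a nonlinear map tailored to $\X$. Larsen and Nelson~\cite{LN} proved that this is impossible unless $\epsilon$ is close to $n^{-1/2}$ or smaller; see Jain~\cite{Jain} for that remaining range.

\subsection{JL Transform with Neuroscience Constraints}

The lemma has been proposed as a model of convergent pathways in the brain, where $m$ input neurons project onto $d\ll m$ output neurons. By Dale's principle a neuron either excites all its targets or inhibits all of them. The matrix should therefore be \emph{sign-consistent}, meaning that no column has entries of both signs. It should also be sparse.

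Allen-Zhu, Gelashvili, Micali and Shavit~\cite{AGMS} constructed such matrices with $d=O(\epsilon^{-2}\log^2n)$. Jagadeesan~\cite{Jag} simplified the analysis and obtained dimension-sparsity tradeoffs. Skorski~\cite{Sk} proposed an analysis by moment generating functions (MGFs). Two negative results are also proved in~\cite{AGMS}. Non-negative matrices give essentially no compression. Distributions over sign-consistent matrices need
\[
d=\Omega\big(\epsilon^{-2}\log^2n\,/\log(\epsilon^{-1}\log n)\big)
\]
when $m$ and the inverse failure probability are polynomial in $n$ and $\epsilon$ is not too small.

These results leave three features of real pathways aside. First, neurons are nonlinear. The account in~\cite{Sk} starts from cells that fire above a threshold, but only the linear summation enters the theorems. Second, synapses adapt to the data, whereas the lower bound of~\cite{AGMS} is stated for oblivious distributions. Third, the constructions make half of the neurons inhibitory, whereas in the cortex they are a minority~\cite{Mar}. The following definition covers all three.

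\begin{definition}[Sign-Consistent Map]
Let $0\le\rho\le1/2$. A map $f:\R^m\to\R^d$ is \emph{$\rho$-sign-consistent} if there is a set $I\subseteq[m]$ of at most $\rho m$ \emph{inhibitory} inputs such that every coordinate of $f$ is non-increasing in $x_j$ for $j\in I$, and non-decreasing in $x_j$ for $j\notin I$.
\end{definition}

This allows thresholds, saturation, monotone dendritic computations and any number of excitatory hidden layers. Replacing $f$ by $-f$ swaps the two types, so $\rho=1/2$ includes every sign-consistent matrix. We are led to

\begin{quote}
\textbf{Challenge.} Find the optimal dimension among all $\rho$-sign-consistent maps. In particular, is the second logarithm caused by Dale's principle or by linearity?
\end{quote}

We know of no earlier bounds for this problem. A monotone nonlinear embedding of sparse non-negative vectors appears in~\cite{SWZ}; its dimension grows with the sparsity. The embeddings of~\cite{KPV,AKM} have non-negative outputs, for restricted inputs or after rescaling, but are not required to be monotone.

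\subsection{Contribution}

\subsubsection{Results}

Fix $n,\epsilon,\rho$. We consider the least $d$ for which, in every input dimension $m$,
\begin{itemize}
\item[$\dobl$:] some random $\rho$-sign-consistent map is accurate on each fixed pair of points with probability at least $1-n^{-2}$;
\item[$\dfit$:] every $n$-point set admits an accurate $\rho$-sign-consistent map;
\item[$\dip$:] every $n$-point subset $\X$ of the unit ball admits a $\rho$-sign-consistent map with $|\langle f(x),f(y)\rangle-\langle x,y\rangle|\le\epsilon$ for all $x,y\in\X$.
\end{itemize}
A union bound gives $\dfit\le\dobl$. The last requirement is the preservation of similarity that motivates~\cite{AGMS}. Our bounds have the forms
\[
\lo(k)=\frac{k\log n}{\epsilon^2\log(k/\epsilon)},\qquad \hi(k)=\frac{k\log n}{\epsilon^2\log k},
\]
which agree up to a constant whenever $\epsilon\ge k^{-O(1)}$. Throughout, $c$ and $C$ are sufficiently small and sufficiently large absolute constants.

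\begin{theorem}[Distances]\label{thm:dist}
Let $0<\rho\le1/2$, $0<\epsilon\le c$ and
\[
k=\frac{\log n}{\rho^2\log(1/\rho)},
\]
and suppose that $n\ge(k/\epsilon)^C$. Then
\begin{enumerate}
\item[(i)] $\dobl\le C\,\hi(k)$. This is attained by matrices in which the fraction of non-zero entries is $O(\epsilon/k)$ in excitatory columns and $O(\log(1/\rho)/\log n)$ in inhibitory ones.
\item[(ii)] $\dobl\ge c\,\lo(k)$.
\item[(iii)] If $\epsilon\le c/\log^2k$, then $\dfit\ge c\,\lo(k)/\log^2(1/\rho)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Inner Products]\label{thm:ip}
Let $0\le\rho\le1/2$, $0<\epsilon\le c$ and
\[
k_-=\min\Big\{\frac{\log n}{\rho},\,e^{1/(50\sqrt\epsilon)}\Big\},\qquad
k_+=\min\Big\{\frac{\log n}{\rho},\,e^{C/\sqrt\epsilon}\Big\}.
\]
If $n\ge(k_-/\epsilon)^C$, then $c\,\lo(k_-)\le\dip\le C\,\hi(k_+)$.
\end{theorem}

Specializing to the setting of the earlier works gives

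\begin{corollary}[Optimality of Sign-Consistent JL Lemma]
Let $\rho=1/2$ and let $n$ be large. For $1/\log n\le\epsilon\le c/(\log\log n)^2$ we have
\[
\dobl,\ \dfit,\ \dip\ =\ \Theta\Big(\frac{\log^2n}{\epsilon^2\log\log n}\Big).
\]
If instead $\epsilon\le c$ and $\epsilon(\log\log n)^2\to\infty$, then $\dip=(\log n)^{1+o(1)}$.
\end{corollary}

At constant $\epsilon$ the lower bound for distances still applies to fitted networks, provided that they have a short description.

\begin{corollary}[Networks Described by $n$ Bits]\label{cor:bits}
In the setting of Theorem~\ref{thm:dist} there is $m\le n^{1/3}$ with the following property. For every family of at most $2^n$ $\rho$-sign-consistent maps $\R^m\to\R^d$ with $d<c\,\lo(k)$, there is a set of at most $2n^3$ points on which none of them is accurate.
\end{corollary}

\begin{remark}[Nonlinearity helps]
A matrix that preserves the norms of all normalized differences of $\X$ is accurate on $\X$. For matrices, therefore, inner products are as expensive as distances. With $k$ as in Theorem~\ref{thm:dist} and $1/k\le\epsilon\le c/\log^2k$, nonlinear maps beat all matrices for inner products by a factor $\Omega(\rho^{-1}\log^{-3}(1/\rho))$.
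\end{remark}

\subsubsection{Proof Outline}

All the proofs revolve around the \emph{total activity} $\sum_if_i(x)$ of the output neurons.

For the upper bounds we show, by an MGF estimate, that a sparse non-negative matrix preserves every vector whose coordinate sum is small. The inhibitory neurons only have to cancel this sum, and they must estimate it from a $\rho$-fraction of the coordinates. The linear estimator has squared error about $\rho^{-2}\log n$ at the required confidence. A truncated estimator, which is a saturating synapse, achieves $\rho^{-1}\log n$.

For the lower bounds, note that raising an excitatory input changes $f$ by a non-negative vector. Most members of a large, almost orthogonal family of non-negative vectors have large $\ell_1$ norm, so a typical excitatory step raises the total activity a lot. For the columns of a matrix this is the mechanism of~\cite{AGMS}. A nonlinear map has no columns, and we use three substitutes:
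\begin{itemize}
\item a random walk that postpones inhibitory inputs and then adds them in batches, for oblivious maps;
\item a deterministic version of the walk, with increments compared to those at the origin, for fitted maps;
\item a binary tree of unit vectors, for inner products.
\end{itemize}
The hard inputs are non-negative, and monotonicity is used only in the excitatory coordinates.

\section{Preliminaries}

We write $L=\log n$, $\|\cdot\|=\|\cdot\|_2$ and $D_vf(x)=f(x+v)-f(x)$. Logarithms are natural. Maxima, minima and inequalities of vectors are coordinatewise. The hypotheses of both theorems make $\epsilon$ small and $n$ large, which we use freely.

\subsection{Sub-Gaussian Distributions}

A variable $X$ is sub-gaussian with variance factor $v^2$ if $\E e^{tX}\le e^{t^2v^2/2}$ for all real $t$. Then $\Pr[|X|>u]\le2e^{-u^2/2v^2}$, and variance factors of independent summands add. We quote three facts.

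\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(a)] \cite[Sections 2.5--2.6]{Ver} If $\E e^{X^2/a^2}\le4$, then $X-\E X$ is sub-gaussian with variance factor $O(a^2)$.
\item[(b)] (Kearns-Saul~\cite{KS,BK}) If $\xi$ is Bernoulli with mean $r\le1/4$, then $\xi-r$ is sub-gaussian with variance factor $\frac{1-2r}{2\log((1-r)/r)}\le\frac1{\log(1/r)}$.
\item[(c)] (Bernstein, see~\cite{Ver}) A sum of independent centered variables, bounded by $a$ and of total variance at most $v^2$, has modulus $O(v\sqrt L+aL)$ with probability at least $1-n^{-4}$.
\end{enumerate}
\end{lemma}

\subsection{Almost Orthonormal Vectors}

Call $y_1,\dots,y_N$ \emph{almost orthonormal} if their Gram matrix differs from the identity by at most $6\epsilon$ in each entry. An accurate map changes squared distances by a factor $1\pm3\epsilon$. Hence, by polarization, if $v_1,\dots,v_N$ are orthogonal of common length $a$ and $f$ is accurate on $\{x,x+v_1,\dots,x+v_N\}$, then the vectors $D_{v_i}f(x)/a$ are almost orthonormal.

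\begin{lemma}[No common direction]\label{lem:common}
If $N\ge1/\epsilon$ vectors $y_i$ are almost orthonormal and $\|w\|=1$, then $\frac1N\sum_i\langle w,y_i\rangle^2\le7\epsilon$.
\end{lemma}
\begin{proof}
The sum is at most the operator norm of the Gram matrix, which is at most $1+6\epsilon N$.
\end{proof}

For $y\ge0$ define the \emph{excess} $\ex_\theta(y)=\|(y-\theta\one)_+\|$. It is $1$-Lipschitz in $y$. Since $\theta\|y\|_1\ge\|\min(y,\theta\one)\|^2\ge(\|y\|-\ex_\theta(y))^2$, we have
\begin{align}\label{eq:l1}
\|y\|\ge0.9\ \text{ and }\ \ex_\theta(y)\le\tfrac12\quad\Longrightarrow\quad\|y\|_1\ge\frac1{7\theta}.
\end{align}
The next lemma is a variant of the signature counting of Nelson and Nguyen~\cite{NN}.

\begin{lemma}[Few vectors are spiky]\label{lem:spiky}
Let $t\ge1$ be an integer and $\tau=\sqrt{7\epsilon/t}$. In an almost orthonormal family of non-negative vectors in $\R^d$, at most $(e(1+d/t))^t$ members have $\ex_\tau(y)>1/4$.
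\end{lemma}
\begin{proof}
For such a member, $\sum_i\lfloor y_i^2/\tau^2\rfloor\ge\ex_\tau(y)^2/\tau^2\ge t/(112\epsilon)\ge t$. So there is a non-negative integer vector $z$ with $\sum_iz_i=t$ and $y_i\ge\tau\sqrt{z_i}$ for all $i$. Two members with the same $z$ would have inner product at least $t\tau^2=7\epsilon$, which is impossible. There are $\binom{d+t-1}{t}\le(e(1+d/t))^t$ choices of $z$.
\end{proof}

\subsection{Transport of Increments}

An accurate map can rotate only slowly as the scale changes, a phenomenon that goes back to John~\cite{John}. We need a finite version.

\begin{lemma}[Transport]\label{lem:transport}
Let $h\ge0$ be an integer and $\|x\|\le2^h\|v\|$. If $f$ is accurate on $\{0,x\}\cup\{2^iv,\,x+2^iv:0\le i\le h\}$, then
\[
\|D_vf(x)-D_vf(0)\|\le5(h+1)\sqrt\epsilon\,\|v\|.
\]
\end{lemma}
\begin{proof}
When $\sum_i\alpha_i=0$ we have $\|\sum_i\alpha_iy_i\|^2=-\sum_{i<j}\alpha_i\alpha_j\|y_i-y_j\|^2$. Apply this with coefficients $1,-1,-1,1$ to the points $p,\,p+u,\,p+z,\,p+z+u$, where it gives zero, and to their images. If $\|z\|\le\|u\|$, the six squared distances sum to at most $8\|u\|^2$. So accuracy on these points gives
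\[
\|D_uf(p+z)-D_uf(p)\|\le\sqrt{24\epsilon}\,\|u\|\le5\sqrt\epsilon\,\|u\|.
\]
For $z=u$ this reads $\|D_{2u}f(p)-2D_uf(p)\|\le5\sqrt\epsilon\|u\|$. Telescoping yields $\|2^{-h}D_{2^hv}f(p)-D_vf(p)\|\le\frac52h\sqrt\epsilon\|v\|$ for $p\in\{0,x\}$. The case $p=0$, $z=x$, $u=2^hv$ connects these two estimates.
\end{proof}

\section{Proof of Upper Bounds}

In this section it suffices to reach error $O(\epsilon)$, since $\epsilon$ can then be divided by a constant.

\subsection{Moment Generating Function of Unsigned Hashing}

Let $k\ge3$, $q=\lceil k/\epsilon\rceil$ and $s=\lceil L/(\epsilon\log k)\rceil$. Let $H$ consist of $s$ blocks of $q$ rows. In each block, each column has one entry $s^{-1/2}$ at an independent uniform position, and zeros elsewhere. This is the block construction of Kane and Nelson~\cite{KN} with the signs removed. In our applications $\epsilon\log k=O(L)$, so $H$ has $sq=O(\hi(k))$ rows.

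\begin{proposition}\label{prop:hash}
For every vector $v$, with probability at least $1-2n^{-4}$,
\[
\big|\|Hv\|^2-\|v\|^2\big|\le C\epsilon\Big(\|v\|^2+\frac1k\Big(\sum_jv_j\Big)^2\Big).
\]
\end{proposition}
\begin{proof}
Let $\|v\|=1$, and let $h_j\in[q]$ be the positions in one block. Put
\[
V=\sum_jv_j\Big(e_{h_j}-\frac{\one}{q}\Big),\qquad
Z=\|V\|^2-1+\frac1q=\sum_{j\ne j'}\Big(1_{h_j=h_{j'}}-\frac1q\Big)v_jv_{j'} .
\]
Since $V\perp\one$, for independent copies $Z_1,\dots,Z_s$ of $Z$ we have
\begin{align}\label{eq:H}
\|Hv\|^2=1-\frac1q+\frac1q\Big(\sum_jv_j\Big)^2+\frac1s\sum_{a=1}^sZ_a .
\end{align}
Terms of $Z$ belonging to different unordered pairs are uncorrelated, so $\E Z=0$ and $\E Z^2\le2/q$.

\emph{A crude bound.} Let $g$ be an independent standard gaussian vector in $\R^q$, with moduli $g_1^*\ge\dots\ge g_q^*$. Set $\Gamma=\max_i(g_i^*)^2/\log(eq/i)$. Since $(eq/i)^i\ge q$, for $u\ge2$ we get
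\[
\Pr[\Gamma>u]\le\sum_{i=1}^q\binom qi(eq/i)^{-iu/2}\le\sum_{i=1}^q(eq/i)^{i(1-u/2)}\le q^{2-u/2}.
\]
Integrating this tail from $u=4$ gives $\E q^{\Gamma/4}\le2q$. Moreover
\[
\frac1q\sum_ie^{g_i^2/2\Gamma}\le\frac1q\sum_i\sqrt{eq/i}\le4.
\]
By Lemma~\ref{lem:facts}(a), given $g$, the sum $\langle g,V\rangle$ is therefore sub-gaussian with variance factor $C_0\Gamma$, for an absolute $C_0\ge1$. With $\gamma=1/(4C_0)$ we obtain
\[
\E q^{\gamma\|V\|^2}=\E\exp\big(\sqrt{2\gamma\log q}\,\langle g,V\rangle\big)\le\E q^{\Gamma/4}\le2q .
\]
As $|Z|\le\|V\|^2+1$, it follows that $\E q^{\gamma|Z|}\le2q^2$.

\emph{The MGF.} Let $\lambda=\frac\gamma7\log k$. We use $e^y\le1+y+y^2e^{|y|}$ and $y^2\le e^{|y|}$, and split at $|Z|=6/\gamma$:
\begin{align*}
\E e^{\pm\lambda Z}&\le1+\lambda^2e^{6\lambda/\gamma}\,\E Z^2+\E\big[e^{2\lambda|Z|};\,|Z|>6/\gamma\big]\\
&\le1+\frac{2k}q+q^{-3}\,\E q^{\gamma|Z|}\le e^{4\epsilon}.
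\end{align*}
The second line uses $\lambda^2e^{6\lambda/\gamma}\le k$ and $2\lambda\le\frac\gamma2\log q$. By Chernoff's method,
\[
\Pr\Big[\Big|\frac1s\sum_aZ_a\Big|>\frac{56\epsilon}{\gamma}\Big]\le2e^{4s\epsilon-8s\epsilon\log k}\le2n^{-4}.
\]
The claim now follows from \eqref{eq:H}.
\end{proof}

\begin{remark}
We follow the MGF approach advocated in~\cite{Sk}, but not its version of the Hanson-Wright Lemma, for which second moments of the coefficients are insufficient. If $Q$ is Bernoulli with mean $\alpha^2$ and $\sigma_1,\sigma_2$ are independent signs, then $Q\sigma_1\sigma_2>1/2$ with probability $\alpha^2/2$, and not $e^{-\Omega(1/\alpha)}$.
\end{remark}

\subsection{Balancing Excitation by Inhibition}

Let $r=\rho/2>0$ and let $\xi_j$ be independent Bernoulli variables with mean $r$. For a non-decreasing function $\phi$ and an integer $G\ge1$ define
\[
z_j(x)=\frac{1-2r}{r}\,\xi_j\phi(x_j),\qquad
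\Psi(x)=\Big(\big((1-2\xi_j)x_j\big)_j,\ \underbrace{-\frac{z(x)}G,\dots,-\frac{z(x)}G}_{G\text{ copies}}\Big).
\]
Let $f(x)=H\Psi(x)$, with $H$ independent of $\xi$. As $H\ge0$, this map is sign-consistent with $I=\{j:\xi_j=1\}$. By Markov's inequality $|I|\le\rho m$ with probability at least $1/2$. We condition on this event at the end, which at most doubles each failure probability.

We have $\langle\Psi(x),\Psi(y)\rangle=\langle x,y\rangle+\langle z(x),z(y)\rangle/G$. The coordinates of $\Psi(x)$ sum to
\begin{align}\label{eq:R}
R(x)=\sum_j\Big(1-\frac{\xi_j}r\Big)\phi(x_j)+\sum_j(1-2\xi_j)\big(x_j-\phi(x_j)\big).
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:dist}(i)]
Take $\phi(u)=u$ and $G=\lceil1/(r^2\epsilon)\rceil$. Then $f$ is linear, so consider a unit vector $x$. We have $\|z(x)\|^2/G\le\epsilon$. By Lemma~\ref{lem:facts}(b), $R(x)$ is sub-gaussian with variance factor $1/(r^2\log(1/r))$. Hence $R(x)^2\le32k$ with probability at least $1-2n^{-4}$. Proposition~\ref{prop:hash}, applied conditionally on $\xi$, gives $\|f(x)\|^2=1\pm O(\epsilon)$. The final failure probability is at most $8n^{-4}\le n^{-2}$. Out of $sq$ entries, an excitatory column has $s$ non-zeros and an inhibitory one at most $(G+1)s$.
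\end{proof}

For inner products we truncate, as in robust mean estimation~\cite{Cat}.

\begin{proposition}[Saturating inhibition]\label{prop:sat}
If $k=L/\rho$ satisfies $\epsilon\log k=O(L)$, then $\dip=O(\hi(k))$.
\end{proposition}
\begin{proof}
Let $\phi$ clip its argument to $[-\theta,\theta]$, where $\theta=\sqrt{r/L}$, and let $G=\lceil1/(r\epsilon)\rceil$. Fix $\|x\|\le1$. The second sum in \eqref{eq:R} has modulus at most $\sum_j(|x_j|-\theta)_+\le1/(4\theta)$. The first has centered terms bounded by $\theta/r$ and variance at most $1/r$. Also, $\sum_j\xi_j\phi(x_j)^2$ has mean at most $r$, terms bounded by $\theta^2$ and variance at most $r\theta^2$. By Lemma~\ref{lem:facts}(c), with probability at least $1-2n^{-4}$,
\[
R(x)^2=O(L/r)=O(k),\qquad \|z(x)\|^2/G=O\big(1/(rG)\big)=O(\epsilon).
\]
Apply Proposition~\ref{prop:hash} to $\Psi(x)\pm\Psi(y)$ and polarize. A union bound over $x,y\in\X$ finishes the proof.
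\end{proof}

\subsection{Dispensing with Inhibition}

The last construction samples coordinates by random thresholds, as in priority sampling~\cite{DLT}. The response of a synapse is spread over many scales so that rescaling barely changes it, as in the embezzling states of~\cite{vDH}.

\begin{proposition}[Threshold synapses]\label{prop:exc}
For $\rho=0$, and hence for every $\rho$, we have $\dip\le e^{O(1/\sqrt\epsilon)}L$.
\end{proposition}
\begin{proof}
\emph{The response curve.} Let $\eta=\sqrt\epsilon$, and let $t_0\in(\frac\pi{2\eta},\frac\pi\eta)$ be the first positive critical point of $e^t\sin\eta t$. Define
\[
\psi(t)=\begin{cases}0,&t\le0,\\ A\sin\eta t,&0\le t\le t_0,\\ \psi(t_0)e^{t_0-t},&t\ge t_0,\end{cases}
\]
with $A>0$ chosen so that $\int\psi^2=1$. Then $A^2\le4\eta/\pi\le2$. Since $\psi'(t_0)=-\psi(t_0)$, integration by parts gives
\[
\int\psi'^2=\eta^2\int_0^{t_0}\psi^2-\tfrac12\psi(t_0)^2\le\epsilon .
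\]
The function $\varphi(u)=u\,\psi(\log|u|)/\sqrt2$, with $\varphi(0)=0$, is odd and non-decreasing. It vanishes on $[-1,1]$ and is bounded by $B=e^{\pi/\eta}$.

Let $\theta$ have density $2\theta$ on $(0,1)$. For non-zero $\alpha,\beta\in[-1,1]$, the substitution $t=-\log\theta$ gives
\[
\E\,\varphi(\alpha/\theta)\varphi(\beta/\theta)=\alpha\beta\int_\R\psi(t+\log|\alpha|)\,\psi(t+\log|\beta|)\,\mathrm dt .
\]
The integral equals one minus half the squared $L^2$ distance between the two shifts of $\psi$. It is thus within $\frac\epsilon2\log^2|\alpha/\beta|$ of $1$. The logarithmic mean dominates the geometric mean, so $|\alpha\beta|\log^2|\alpha/\beta|\le(|\alpha|-|\beta|)^2$. For all $\alpha,\beta\in[-1,1]$ we conclude that
\begin{align}\label{eq:kernel}
\big|\E\,\varphi(\alpha/\theta)\varphi(\beta/\theta)-\alpha\beta\big|\le\tfrac\epsilon2(\alpha^2+\beta^2).
\end{align}

\emph{One output neuron.} Take copies $\theta_j$ of $\theta$ and Bernoulli variables $\zeta_j$ with mean $p=\epsilon/B^2$, all independent. Let $g(x)$ be $\sum_j\zeta_j\varphi(x_j/\theta_j)$, clipped to $[-B,B]$. It is non-decreasing in every input.

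Fix $x,y$ in the unit ball, and let $J$ count the indices with $\zeta_j=1$ and $\theta_j<\max(|x_j|,|y_j|)$. Then $\E J(J-1)\le(\E J)^2\le4p^2$. Furthermore,
\[
\Big|g(x)g(y)-\sum_j\zeta_j\varphi(x_j/\theta_j)\varphi(y_j/\theta_j)\Big|\le2B^2J(J-1),
\]
because the left side vanishes for $J\le1$ and never exceeds $B^2(1+J)$. With \eqref{eq:kernel} this yields $|\E g(x)g(y)/p-\langle x,y\rangle|\le9\epsilon$.

Let $f=(g_1,\dots,g_d)/\sqrt{pd}$ for independent copies of $g$. As $|g(x)g(y)/p|\le B^4/\epsilon$, Lemma~\ref{lem:facts}(c) and a union bound show that $d=O(B^8\epsilon^{-4}L)$ gives error $O(\epsilon)$ on all of $\X$.
\end{proof}

Propositions~\ref{prop:sat} and~\ref{prop:exc} cover the two possible values of $k_+$. This proves the upper bound in Theorem~\ref{thm:ip}.

\section{Proof of Lower Bounds}

\subsection{Reduction to Total Activity}

Let $k$ be as in Theorem~\ref{thm:dist}, or $k=k_-$ for Theorem~\ref{thm:ip}. Since $n\ge(k/\epsilon)^C$, every quantity below that is $O(k/\epsilon)$ is at most $n^{1/100}$. We may assume $d\le\lo(k)$. Set
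\[
t=\Big\lfloor\frac{L}{40\log(k/\epsilon)}\Big\rfloor\ge1,\qquad\tau=\sqrt{7\epsilon/t},\qquad M=\lceil n^{1/4}\rceil,\qquad w=\one/\sqrt d .
\]
Call $y\ge0$ \emph{spiky} if $\ex_\tau(y)>1/4$. We have $d/t\le80k/\epsilon^2$, so $e(1+d/t)\le(k/\epsilon)^4$. By Lemma~\ref{lem:spiky},
\begin{align}\label{eq:few}
\text{a non-negative almost orthonormal family has at most }n^{1/10}\text{ spiky members.}
\end{align}
We call $\langle w,f(x)\rangle$ the \emph{activity} at $x$. Note that $\langle w,y\rangle=\|y\|_1/\sqrt d$ for $y\ge0$. By the choice of $\tau$, the bound $d=\Omega(\lo(k))$ is equivalent to
\begin{align}\label{eq:goal}
d=\Omega\big(k/(\epsilon\tau^2)\big).
\end{align}

For Theorem~\ref{thm:dist} we also put $b=\lfloor1/\rho\rfloor\ge2$ and $\ell=\lfloor L/(20\log b)\rfloor\ge1$. Then
\begin{align}\label{eq:bl}
\rho\le1/b,\qquad b^2\ell=\Theta(k),\qquad(eb^2)^\ell\le b^{4\ell}\le n^{1/5}.
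\end{align}

\subsection{Oblivious Maps}

\begin{proof}[Proof of Theorem~\ref{thm:dist}(ii)]
Take $m=bM$ and let $f$ be the random map. Enlarge its set $I$ to exactly $M$ elements. The map is still non-decreasing in every input outside $I$. Put $N=\lceil1/\epsilon\rceil$, $T=bN$ and $K=Tb\ell$. All three are at most $n^{1/100}$.

\emph{The walk.} Given $f$, start at $0$ and perform $T$ stages, with all draws independent. A stage begins with $(b-1)\ell$ \emph{steps}, each adding $e_j$ for a uniform $j\notin I$. Next we draw \emph{candidates} $v_1,\dots,v_N$, each a sum of $\ell$ basis vectors with uniform indices in $I$. The stage ends with a \emph{jump}, which adds $v_1$. We test the following pairs:
\begin{itemize}
\item at a step from $x$, all pairs in $\{x,x+e_1,\dots,x+e_m\}$;
\item at a jump from $x$, all pairs in $\{x,x+v_1,\dots,x+v_N\}$;
\item the two ends of the walk.
\end{itemize}

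\emph{Each tested pair fails with probability at most $1/n$.} This needs an argument because the walk depends on $I$. A tested pair is a fixed function of one point $x$ of the walk and at most two candidates. Say that $x$ is reached after $a$ stages and $u\le(b-1)\ell$ further steps. Given $f$, the pair can be sampled by drawing $ab\ell+u+2\ell$ uniform indices from $[m]$ and conditioning on this event: exactly $a\ell$ of the first $ab\ell$ lie in $I$, the next $u$ lie outside $I$, and the last $2\ell$ lie in $I$.

An integer mean of a binomial law is also its mode. So by \eqref{eq:bl}, for every $f$, the event has probability at least
\[
\frac1{K+1}\Big(1-\frac1b\Big)^{(b-1)\ell}b^{-2\ell}\ge\frac{(eb^2)^{-\ell}}{K+1}\ge\frac1n .
\]
Without the conditioning the pair is independent of $f$, and fails with probability at most $n^{-2}$. This proves the claim.

\emph{Steps.} There are $O(n^{0.53})$ tested pairs. At most $2KN$ indices are drawn, each from a set of size at least $M$, so some index repeats with probability $O(n^{-0.21})$. If the test at a step from $x$ succeeds, the vectors $D_{e_j}f(x)$, $j\notin I$, are non-negative and almost orthonormal. By \eqref{eq:few}, the chosen one is spiky with probability at most $n^{1/10}/M$.

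Hence, with probability at least $3/4$, all tests succeed, all indices are distinct and no step has a spiky increment. By \eqref{eq:l1}, every step then raises the activity by at least $1/(7\tau\sqrt d)$. Since the last point has norm $\sqrt K$, the total change of activity is at most $2\sqrt K\le2T\sqrt{\epsilon\ell}$.

\emph{Jumps.} At a jump from $x$, let $\mathcal G$ be the event that its test succeeds and the $N\ell$ indices of its candidates are distinct. On $\mathcal G$ the vectors $D_{v_i}f(x)/\sqrt\ell$ are almost orthonormal. Given $f$ and $x$ the candidates are exchangeable, and $\mathcal G$ is symmetric in them. So Lemma~\ref{lem:common} gives
\[
\E\big[\langle w,D_{v_1}f(x)\rangle^2\,1_{\mathcal G}\big]\le7\epsilon\ell .
\]
By the Cauchy-Schwarz and Markov inequalities, the sum of $|\langle w,D_{v_1}f(x)\rangle|1_{\mathcal G}$ over all jumps is at most $6T\sqrt{\epsilon\ell}$ with probability at least $1/2$.

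Some outcome satisfies the conclusions for both steps and jumps. For this outcome,
\[
\frac{T(b-1)\ell}{7\tau\sqrt d}\le8T\sqrt{\epsilon\ell}.
\]
Thus $d=\Omega(b^2\ell/(\epsilon\tau^2))$, which is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
The proof above has $m=bM\le n^{1/3}$. It uses only a fixed finite set of pairs, since all points are integer vectors of bounded norm. It shows that every distribution on the family fails on one of these pairs with probability above $n^{-2}$. By the minimax theorem there is a distribution on pairs under which every member fails with probability above $n^{-2}$. Draw $n^3$ independent pairs. The probability that some member is accurate on all of them is at most $2^ne^{-n}<1$.
\end{proof}

\subsection{Maps Fitted to the Data}

A set of $n$ points cannot contain all the walks above, and a fitted map may treat the walks that it does contain specially. Lemma~\ref{lem:transport} limits this freedom.

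\begin{proof}[Proof of Theorem~\ref{thm:dist}(iii)]
\emph{The hard set.} Now let $K=b^2\ell$, and split $m=3MK$ coordinates into $3M$ ordered groups of size $K$. In a given group, let $\mathcal V$ consist of the indicator vectors of non-empty sets of size at most $\ell$. Let $\mathcal P$ consist of the indicator vectors of prefixes with at most $\ell$ elements removed. By \eqref{eq:bl}, $|\mathcal V|\le n^{1/5}$ and $|\mathcal P|\le(K+1)n^{1/5}$.

For every group and all $x\in\mathcal P$, $v\in\mathcal V$, put into $\X$ the points of Lemma~\ref{lem:transport} with $h=\lceil\log_2(\sqrt K/\|v\|)\rceil$. Then $|\X|\le n$. Let $f$ be $\rho$-sign-consistent and accurate on $\X$. For all these $x,v$,
\begin{align}\label{eq:moved}
\|D_vf(x)-D_vf(0)\|=O\Big(\sqrt\epsilon\,\|v\|\log\frac{e\sqrt K}{\|v\|}\Big).
\end{align}

\emph{Choosing a group.} By Markov's inequality, at least $M$ groups contain at most $\frac32b\ell\le\frac34K$ inhibitory inputs. Discard those in which $D_{e_j}f(0)$ is spiky for some $j\notin I$. By \eqref{eq:few} there are at most $n^{1/10}$ of them.

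Also discard a group if $\langle w,D_vf(0)\rangle^2>7\epsilon\|v\|^2$ for some $v\in\mathcal V$, or for the indicator $v$ of the whole group. By Lemma~\ref{lem:common}, each of the $\ell+1$ possible values of $\|v\|$ accounts for fewer than $1/\epsilon$ groups. As $M>n^{1/10}+(\ell+1)/\epsilon$, some group remains.

\emph{The walk.} Start at $0$ and scan this group in order. Add each excitatory basis vector at once, as a step. Let the inhibitory ones wait, and add them in one jump whenever $\ell$ are waiting or the group ends. The walk stays in $\mathcal P$ and ends at the indicator of the group. It has at least $K/4$ steps and at most $2b$ jumps.

The increment of a step is non-negative. By \eqref{eq:moved} and $\epsilon\le c/\log^2k$, it is within $1/4$ of a vector that is not spiky. So by \eqref{eq:l1} it raises the activity by at least $1/(7\tau\sqrt d)$.

The function $a\mapsto a\log(e\sqrt K/a)$ increases on $(0,\sqrt K]$. So by \eqref{eq:moved} and the choice of the group, a jump changes the activity by $O(\sqrt{\epsilon\ell}\log b)$. The total change along the walk is at most $\sqrt{7\epsilon K}$. Therefore
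\[
\frac K{28\tau\sqrt d}\le\sqrt{7\epsilon K}+O\big(b\sqrt{\epsilon\ell}\log b\big)=O\big(\sqrt{\epsilon K}\log b\big).
\]
This is \eqref{eq:goal} up to the factor $\log^2b\le\log^2(1/\rho)$.
\end{proof}

\subsection{Inner Products}

An additive error says nothing about short steps, so here we work only with unit vectors.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ip}]
\emph{The hard set.} Recall that $k=k_-$, which exceeds $100$ under our hypotheses. Let $K=2^h$ be the largest power of two not exceeding $k/100$. Redefine $b$ as the largest power of two not exceeding $\min\{K,1/(2\rho)\}$, and let $\ell=K/b$. Either $\ell=1$ or $\ell\le4\rho K\le L/25$, so $2^{4\ell}\le n^{1/8}$.

Take $3M$ groups, each made of $4\ell$ blocks of $b$ coordinates. For every union $S$ of $\ell$ blocks of one group, fix a binary tree that halves $S$ repeatedly down to singletons. Let $\X$ consist of $0$ and the vectors $u_U=\one_U/\sqrt{|U|}$ for all nodes $U$ of all these trees. Then $|\X|\le1+6MKn^{1/8}\le n$.

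Let $f$ be $\rho$-sign-consistent and preserve inner products on $\X$ up to $\epsilon$. The vectors $y_U=f(u_U)-f(0)$ satisfy
\begin{align}\label{eq:gram}
|\langle y_U,y_{U'}\rangle-\langle u_U,u_{U'}\rangle|\le4\epsilon .
\end{align}

\emph{Choosing trees.} Since $\rho m\le m/(2b)$, at most half of the blocks meet $I$. Hence at least $M$ groups contain $\ell$ blocks that avoid $I$. In each such group choose one set $S$ disjoint from $I$. All vectors $y_U$ in the chosen trees are non-negative, and those at the leaves form an almost orthonormal family. By \eqref{eq:few}, at least $M-n^{1/10}\ge1/\epsilon$ of these trees have no spiky leaf. Keep only them.

\emph{Climbing a tree.} Let $U$ have children $U_0,U_1$. Then $u_U=(u_{U_0}+u_{U_1})/\sqrt2$ and $u_{U_0}\perp u_{U_1}$, so \eqref{eq:gram} gives
\[
\Big\|y_U-\frac{y_{U_0}+y_{U_1}}{\sqrt2}\Big\|^2\le4\epsilon(1+\sqrt2)^2,\qquad
\|\min(y_{U_0},y_{U_1})\|^2\le\langle y_{U_0},y_{U_1}\rangle\le4\epsilon .
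\]
Thus $y_U$ is within $7\sqrt\epsilon$ of $\max(y_{U_0},y_{U_1})/\sqrt2$. Writing $a_U=\ex_{\tau/\sqrt{|U|}}(y_U)$, we obtain
\[
a_U\le7\sqrt\epsilon+\sqrt{\tfrac12\big(a_{U_0}^2+a_{U_1}^2\big)} .
\]
At the leaves $a_U\le1/4$. At the root, therefore, $a_S\le1/4+7h\sqrt\epsilon\le1/2$, where we used $2^h\le e^{1/(50\sqrt\epsilon)}$. By \eqref{eq:l1},
\[
\langle w,y_S\rangle\ge\frac{\sqrt K}{7\tau\sqrt d}.
\]
The roots are disjoint sets, so the vectors $y_S$ are almost orthonormal. Lemma~\ref{lem:common} yields $K/(49\tau^2d)\le7\epsilon$. As $K\ge k/200$, this is \eqref{eq:goal}.
\end{proof}

\section{Conclusion}

At fine accuracy the second logarithm in the sign-consistent JL Lemma comes from Dale's principle: neither nonlinearity nor fitting to the data removes it. Scarce inhibition costs a further factor of about $\rho^{-2}$ for distances and $\rho^{-1}$ for inner products. As in the earlier works, the model has no hidden inhibitory neurons. One such neuron connected to all inputs and outputs would remove the constraint, since every matrix is a non-negative matrix minus a constant one.

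The main case left open is $\dfit$ for constant $\epsilon$ and maps of unbounded description length. At $\rho=1/2$ it lies between $\Omega(\log n)$ and $O(\log^2n/\log\log n)$. Smaller gaps are the factor $\log^2(1/\rho)$ in Theorem~\ref{thm:dist}(iii), the constant in the exponent of Theorem~\ref{thm:ip}, and the ratio $\hi/\lo$ for very small $\epsilon$.

\begin{thebibliography}{99}
\bibitem{AKM} A.~Abdullah, R.~Kumar, A.~McGregor, S.~Vassilvitskii, S.~Venkatasubramanian. Sketching, embedding, and dimensionality reduction for information spaces. arXiv:1503.05225.
\bibitem{AGMS} Z.~Allen-Zhu, R.~Gelashvili, S.~Micali, N.~Shavit. Sparse sign-consistent Johnson-Lindenstrauss matrices: compression with neuroscience-based constraints. \emph{PNAS} 111, 2014. Full version arXiv:1411.5383.
\bibitem{BK} D.~Berend, A.~Kontorovich. On the concentration of the missing mass. \emph{Electron. Commun. Probab.} 18, 2013.
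\bibitem{Cat} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 2012.
\bibitem{vDH} W.~van Dam, P.~Hayden. Universal entanglement transformations without communication. \emph{Phys. Rev. A} 67, 2003.
\bibitem{DLT} N.~Duffield, C.~Lund, M.~Thorup. Priority sampling for estimation of arbitrary subset sums. \emph{J. ACM} 54, 2007.
\bibitem{Jag} M.~Jagadeesan. Simple analysis of sparse, sign-consistent JL. \emph{RANDOM}, 2019. arXiv:1708.02966.
\bibitem{Jain} V.~Jain. The sharp dimension bound in the Johnson-Lindenstrauss lemma. arXiv:2608.13782.
\bibitem{John} F.~John. Rotation and strain. \emph{Comm. Pure Appl. Math.} 14, 1961.
\bibitem{JL} W.~B. Johnson, J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 1984.
\bibitem{KN} D.~M. Kane, J.~Nelson. Sparser Johnson-Lindenstrauss transforms. \emph{J. ACM} 61, 2014.
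\bibitem{KS} M.~Kearns, L.~Saul. Large deviation methods for approximate probabilistic inference. \emph{UAI}, 1998.
\bibitem{KPV} R.~J. Kyng, J.~M. Phillips, S.~Venkatasubramanian. Dimensionality reduction on the simplex. Manuscript.
\bibitem{LN} K.~G. Larsen, J.~Nelson. Optimality of the Johnson-Lindenstrauss lemma. \emph{FOCS}, 2017.
\bibitem{Mar} H.~Markram et al. Interneurons of the neocortical inhibitory system. \emph{Nat. Rev. Neurosci.} 5, 2004.
\bibitem{NN} J.~Nelson, H.~L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. \emph{STOC}, 2013. arXiv:1211.0995.
\bibitem{SWZ} S.~Silwal, D.~P. Woodruff, Q.~Zhang. Beyond worst-case dimensionality reduction for sparse vectors. \emph{ICLR}, 2025.
\bibitem{Sk} M.~Skorski. Simple analysis of Johnson-Lindenstrauss transform under neuroscience constraints. arXiv:2008.08857.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
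\end{thebibliography}

\end{document}
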